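# Analysing Hierarchical Benchmark Experiments with a Single Replacement Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benchmark experiments repeat work at several levels, such as builds, executions and measurements. For any number of levels, Kalibera and Jones derived the variance and limiting distribution of the grand mean, the best repetition counts for a given budget, and unbiased estimators of the variance at each level. Their derivation uses twelve auxiliary lemmas and several inductions. We prove the same results from one telescoping sum, one application of Lindeberg's replacement argument and one completed square. The proof needs no induction over levels and quotes no central limit theorem. It assumes only finite variances and lets the lower repetition counts vary freely.

## 1. INTRODUCTION

Two timings from the same execution of a program share the accidents of that execution, and two executions of one binary share the accidents of its build. An error bar that overlooks this dependence can be far too narrow. Rebuilding before every measurement removes the dependence, but usually costs too much.

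Kalibera and Jones [2020] resolve this difficulty with a random effects model that allows any number of levels and does not assume normality. The model extends that of Kalibera and Tůma [2006] and underlies the methodology of Kalibera and Jones [2013]. Their paper does not label a main theorem. We therefore take all the results derived for its two statistical contributions, inference and planning, and collect them in Theorem 4.1.

This paper offers the following.

1. **One Argument for Moments and Limit.** The mean, the variance, the variance estimators and asymptotic normality all follow from one short lemma, which we prove in full.
2. **An Explicit Limit.** We say which count has to grow. For bounded measurements, the condition is necessary and sufficient.
3. **Justified Intervals.** The same lemma shows that the unknown variance may be replaced by its estimate, a step that the original derivation assumes.

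## 2. BACKGROUND: EXISTING PROOFS

### 2.1. The Original Derivation

Kalibera and Jones [2020, Section 7] give three separate arguments. For normality, they apply the central limit theorem at every level and join the results by convolving normal densities. For the estimators, they compute covariances by one induction and expected sums of squares by another. For planning, they solve a Lagrange system by a further induction.

Two steps need repair. Lemmas about exactly normal variables are applied to variables that are only asymptotically normal. Also, the stationary point is declared a minimum because every term of the objective is convex, although terms such as $n_1n_2$ are not. The conclusions are nevertheless correct.

### 2.2. The Shortest Route Through the Literature

The shortest earlier proof we know can be assembled from the theory of multistage sampling [Cochran 1977, Chapter 10].

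1. Climb the hierarchy with the law of total variance to find the conditional variance of each group mean.
2. Apply the unbiasedness of the sample variance conditionally within each group.
3. Apply a central limit theorem to the independent top-level means. If the lower counts vary, these form a triangular array, and a Lindeberg or Lyapunov condition must be checked. Chauvet [2015, Theorem 4.1] and Hansen and Lee [2019, Theorem 2] give results of this kind.
4. Minimise the variance with the Cauchy–Schwarz inequality [Stuart 1954].

The first two steps can also be done with orthogonal projections [Tjur 1984].

*Summary.* In these routes, the moments and the limit need separate arguments, and the limit rests on an imported theorem.

## 3. HOW TO MAKE THE PROOF SHORTER

### 3.1. Increments Instead of Group Means

We attach to each build, execution and measurement the amount by which it departs from its parent. The error of the grand mean is a weighted sum of these increments. We then exchange the increments, one at a time, for independent normal variables with the same variances.

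An exchange leaves the expectation of a quadratic function unchanged, which gives all the moment formulae. It changes the expectation of a smooth function only by a Taylor remainder, which gives the limit.

### 3.2. Where the Ideas Come From

The tools are classical. The replacement argument is due to Lindeberg [1922], and Chin [2021] gives a short modern account. Its extension to martingale differences goes back to Lévy [1935]. Ohlsson [1989] used a martingale central limit theorem for two-stage sampling. Optimal allocation in nested sampling was studied by Marcuse [1949], and our completed square is Stuart's argument with the remainder displayed.

Our contribution is the arrangement: applied to the increments of the whole tree, a single replacement does the work of steps 1–3.

## 4. FOR PRACTITIONERS: THE THEOREM WITHOUT THE PROOF

### 4.1. Describing the Experiment

An experiment is a tree of *units* on levels $1,\dots,n+1$ below a root. The root has $n_{n+1}$ children, and each unit at level $i+1$ has $n_i$ children. Level $i$ thus contains
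$$p_i=n_i n_{i+1}\cdots n_{n+1}$$
units. With three levels, the units are measurements, executions and binaries, from the bottom up.

Each unit $u$ has a value $X_u$. At level 1 this is an observed measurement, and at higher levels it is an unobserved mean. The root has the constant value $\mu$.

Values are generated from the top down. A value at level $i$ is drawn, with fresh randomness, from a distribution determined by $i$ and the parent's value. The mean of that distribution is the parent's value, and its variance is a finite constant $\sigma_i^2$. This is the model of Kalibera and Jones, except that they also take measurements to be continuous and bounded.

Let $\overline Y$ be the mean of all measurements, and $\overline Y_w$ the mean of those at or below unit $w$. For $n_i\ge2$, take the sample variance of the $\overline Y_w$ within each family of siblings at level $i$, with divisor $n_i-1$. Let $S_i^2$ be the average of these sample variances.

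A measurement costs $c_0=1$, and starting a unit at level $i+1$ costs $c_i$. The total cost is
$$c=\bigl(c_n+\cdots\bigl(c_2+(c_1+n_1)n_2\bigr)n_3\cdots\bigr)n_{n+1}=\sum_{i=1}^{n+1}c_{i-1}p_i .$$

### 4.2. What the Experiment Delivers

**THEOREM 4.1.**

**(a)** *The grand mean satisfies $E(\overline Y)=\mu$ and*
$$\operatorname{var}(\overline Y)=f:=\sum_{i=1}^{n+1}\frac{\sigma_i^2}{p_i}.$$

**(b)** *Fix the distributions in the model, with the $\sigma_i$ not all zero, and let $m$ be the highest level with $\sigma_m>0$. If $p_m\to\infty$, then*
$$W=\frac{\overline Y-\mu}{\sqrt f}$$
*converges in distribution to $N(0,1)$. In particular, $n_{n+1}\to\infty$ suffices, however the other counts behave.*

**(c)** *Let all $\sigma_i$ and $c_i$ be positive, and put $K=\sum_{i=1}^{n+1}\sigma_i\sqrt{c_{i-1}}$. Over positive real counts with total cost $c$, the minimum of $f$ is $K^2/c$. It is attained exactly when*
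$$n_i=\sqrt{\frac{c_i}{c_{i-1}}\,\frac{\sigma_i^2}{\sigma_{i+1}^2}}\qquad(1\le i\le n),$$
*with $n_{n+1}$ determined by the budget.*

**(d)** *Whenever the estimators involved are defined,*
$$E(S_i^2)=\sigma_i^2+\sum_{k<i}\frac{\sigma_k^2}{n_k\cdots n_{i-1}}.$$
*Hence $S_{n+1}^2/n_{n+1}$ is unbiased for $f$, while $T_1^2=S_1^2$ and $T_i^2=S_i^2-S_{i-1}^2/n_{i-1}$ $(i>1)$ are unbiased for $\sigma_1^2$ and $\sigma_i^2$.*

Setting all counts to 1 in (a) gives the mean and variance of a single measurement. As in the original, the optimum in (c) is over real counts, which must be rounded in practice.

*Example.* Take $(\sigma_1,\sigma_2,\sigma_3)=(4,2,1)$, costs $c_1=4$ and $c_2=100$, and a budget of 3600. Part (c) prescribes 4 measurements per execution and 10 executions per binary. A binary and its executions then cost 180, so we can afford 20 binaries. The variance is $16/800+4/200+1/20=0.09$, which equals $K^2/c=18^2/3600$.

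## 5. FOR SCIENTISTS: THE PROOF BEHIND THE THEOREM

### 5.1. The Hierarchy as a Sum of Increments

For a unit $u$ at level $i$, write $\sigma_u=\sigma_i$, $p_u=p_i$ and
$$D_u=X_u-X_{\mathrm{parent}(u)}.$$
The distribution of $D_u$ depends on its level but not on the counts. List the units so that parents precede their children. The increments need not be independent, but the definition of the model gives
$$E(D_u\mid\text{earlier increments})=0,\qquad E(D_u^2\mid\text{earlier increments})=\sigma_u^2. \tag{1}$$

Each measurement is $\mu$ plus the increments on its path from the root. A fraction $1/p_u$ of these paths pass through $u$, so
$$\overline Y-\mu=\sum_u\frac{D_u}{p_u}. \tag{2}$$

Let $G$ be a standard normal variable, and put $\rho(y)=\min(y^2,|y|^3)$.

**LEMMA 5.1 (REPLACEMENT).** *Let $a_u$ be real constants and $s^2=\sum_u a_u^2\sigma_u^2$. If $h\in C^3(\mathbb R)$ and $|h''|,|h'''|\le M$, then*
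$$\Bigl|Eh\Bigl(\sum_u a_uD_u\Bigr)-Eh(sG)\Bigr|\le M\sum_u\bigl(E\rho(a_uD_u)+E\rho(a_u\sigma_uG)\bigr).$$
*If $h$ is a polynomial of degree at most two, the left side is zero.*

*Proof.* Take standard normal variables $G_u$, independent of each other and of the experiment. Replace $D_u$ by $\sigma_uG_u$ in the sum, one unit at a time, from last to first. The final sum is distributed as $sG$.

When the turn of $u$ comes, the other terms add up to
$$R=\sum_{w\text{ before }u}a_wD_w+\sum_{w\text{ after }u}a_w\sigma_wG_w .$$
Taylor's theorem gives
$$h(R+y)=h(R)+h'(R)\,y+\tfrac12h''(R)\,y^2+r,$$
where $|r|\le\min(My^2,M|y|^3/6)\le M\rho(y)$, and $r=0$ if $h$ has degree at most two.

Take $y=a_uD_u$ and then $y=a_u\sigma_uG_u$. All terms are integrable, because $h''$ is bounded and $R$ and $y$ have finite variance. By (1), both choices of $y$ have conditional mean $0$ and conditional second moment $a_u^2\sigma_u^2$ given $R$. The exchange therefore alters only the expectation of $r$. Summing over $u$ proves both claims. ∎

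### 5.2. Moments and Limit of the Grand Mean

*Proof of (a).* Apply the lemma to (2) with $h(x)=x$ and $h(x)=x^2$. The mean of $\overline Y-\mu$ is $0$, and its second moment is $\sum_u\sigma_u^2/p_u^2=f$. ∎

*Proof of (b).* Apply the lemma with $a_u=1/(p_u\sqrt f)$, so that the sum is $W$ and $s=1$. Levels with $\sigma_i=0$ contribute nothing to the bound.

At any other level, $p_i\ge p_m\to\infty$, and $f\ge\sigma_i^2/p_i$ gives $a_u\sigma_i\le 1/\sqrt{p_i}$. That level therefore contributes at most $M$ times the sum, for $Z=D_u/\sigma_i$ and $Z=G$, of
$$p_i\,E\rho\bigl(Z/\sqrt{p_i}\bigr)=E\min\bigl(Z^2,\ |Z|^3/\sqrt{p_i}\bigr). \tag{3}$$
This tends to $0$ by dominated convergence. Hence $Eh(W)\to Eh(G)$ for every $h$ allowed in the lemma. Bounding the indicator of $(-\infty,x]$ above and below by smooth functions that agree with it outside $[x-\varepsilon,x+\varepsilon]$, and letting $\varepsilon\to0$, gives $P(W\le x)\to P(G\le x)$. ∎

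For bounded measurements, the condition in (b) is also necessary. If they lie within $B$ of $\mu$, then $|W|\le B\sqrt{p_m}/\sigma_m$. So $W$ cannot tend to $N(0,1)$ along a subsequence on which $p_m$ is bounded.

### 5.3. Choosing the Repetition Counts

*Proof of (c).* Positive counts correspond bijectively to positive vectors $(p_1,\dots,p_{n+1})$. If $\sum_i c_{i-1}p_i=c$, expanding the squares shows that
$$f-\frac{K^2}{c}=\sum_{i=1}^{n+1}\frac1{p_i}\Bigl(\sigma_i-\frac Kc\sqrt{c_{i-1}}\;p_i\Bigr)^2 .$$
The right side is non-negative, and vanishes exactly when $p_i=c\,\sigma_i/(K\sqrt{c_{i-1}})$ for all $i$. This vector has cost $c$, and $n_i=p_i/p_{i+1}$ is the stated count. ∎

### 5.4. Estimating the Variance at Each Level

*Proof of (d).* A sample variance is the average of $\frac12(x_j-x_k)^2$ over pairs $j\ne k$. Thus $S_i^2$ is an average of terms $\frac12(\overline Y_w-\overline Y_{w'})^2$, where $w$ and $w'$ are distinct siblings at level $i$.

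Expand $\overline Y_w-\overline Y_{w'}$ along paths, as in (2). The increments of the common ancestors cancel. At each level $k\le i$ there remain $2p_k/p_i$ increments, with coefficients $\pm p_i/p_k$. The lemma with $h(x)=x^2/2$ gives
$$E(S_i^2)=\sum_{k\le i}\frac{p_i}{p_k}\,\sigma_k^2,$$
which is the stated formula. It follows that $E(S_{n+1}^2)=n_{n+1}f$ and $E(S_i^2)-E(S_{i-1}^2)/n_{i-1}=\sigma_i^2$. ∎

This completes the proof of Theorem 4.1.

### 5.5. A Supplement: Intervals for One and Two Systems

A confidence interval must use an estimate of $f$. Write $N=n_{n+1}$ and $\hat f=S_{n+1}^2/N$. Let $q$ be the $(1-\alpha/2)$-quantile of either the standard normal distribution or Student's distribution with $N-1$ degrees of freedom.

**COROLLARY 5.2.** *Suppose that the $\sigma_i$ are not all zero and that $N\to\infty$, with the other counts arbitrary. Then $\hat f/f\to1$ in probability, and the coverage of $\overline Y\pm q\sqrt{\hat f}$ for $\mu$ tends to $1-\alpha$.*

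*Proof.* For the $j$-th top-level unit, let $W_j=(\overline Y_j-\mu)/(N\sqrt f)$, and put $Q=\sum_jW_j^2$. Then
$$\hat f/f=\frac{NQ-W^2}{N-1}.$$
By (b) and Slutsky's theorem, it suffices to show that $Q\to1$ in probability. This link between normality and sums of squares goes back to Raikov [1938]. We derive it from the lemma.

Take fresh independent standard normal variables $g_1,\dots,g_N$. Conditionally on them, apply the lemma to $\sum_jg_jW_j$ with $h(x)=\cos tx$, so that $s^2=N^{-1}\sum_jg_j^2$. After averaging over the $g_j$, the bound tends to $0$ by (3), with $g_1Z$ in place of $Z$. Given the experiment, $\sum_jg_jW_j$ is $N(0,Q)$. Therefore
$$Ee^{-t^2Q/2}-Ee^{-t^2s^2/2}\to0 .$$
Since $E(s^2-1)^2=2/N$, the second term tends to $e^{-t^2/2}$. Taking $t^2=2$ and $t^2=4$ gives $E(e^{-Q}-e^{-1})^2\to0$, so $Q\to1$ in probability. ∎

Now mark a second, independent system with primes, and use the same counts for both. The following is the interval that Kalibera and Jones adapt from Fieller [1954].

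**COROLLARY 5.3.** *If both systems satisfy the hypotheses of Corollary 5.2 and $\mu\ne0$, then the interval with limits*
$$\frac{\overline Y\,\overline{Y'}\mp\sqrt{(\overline Y\,\overline{Y'})^2-(\overline Y^2-q^2\hat f)(\overline{Y'}^2-q^2\hat f')}}{\overline Y^2-q^2\hat f}$$
*covers $\theta=\mu'/\mu$ with probability tending to $1-\alpha$.*

*Proof.* Put $F=f'+\theta^2f$. Then $(\overline{Y'}-\theta\overline Y)/\sqrt F=aW'+bW$, where $a$ and $b$ are deterministic and $a^2+b^2=1$. By (b) and independence, this tends to $N(0,1)$ along every subsequence on which $(a,b)$ converges, and hence along the whole sequence.

The ratio $(\hat f'+\theta^2\hat f)/F$ is a weighted average of $\hat f'/f'$ and $\hat f/f$, so it tends to $1$ in probability. Thus
$$P\bigl((\overline{Y'}-\theta\overline Y)^2\le q^2(\hat f'+\theta^2\hat f)\bigr)\to1-\alpha .$$
This inequality is quadratic in $\theta$. Because $f\to0$, its leading coefficient $\overline Y^2-q^2\hat f$ tends in probability to $\mu^2>0$. When that coefficient is positive, the solutions include $\overline{Y'}/\overline Y$ and form the interval between the displayed roots. ∎

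## 6. EVALUATION

Table I compares what each proof of Theorem 4.1 requires.

*Table I. Ingredients of the Three Proofs*

| Part | Original derivation | Route of Section 2.2 | This paper |
|---|---|---|---|
| (a) | Iterated conditioning, covariance recursion | Induction with total variance | Lemma 5.1 with $x$ and $x^2$ |
| (b) | Limit theorem at each level, convolutions | Imported limit theorem for arrays, check of its condition | Lemma 5.1 with smooth $h$ |
| (c) | Lagrange system, induction, convexity | Cauchy–Schwarz | The same, as a completed square |
| (d) | Six lemmas, two inductions | Conditional sample variances, using the induction for (a) | Lemma 5.1 with $x^2/2$ |

With a single level, part (b) is the classical central limit theorem, so every complete proof must contain or import a proof of that theorem. Lemma 5.1 and estimate (3) are Lindeberg's elementary proof of it, with (1) used where he uses independence. Beyond that work, parts (a), (b) and (d) need only the counting of paths and the pairwise form of the sample variance. The other routes need their moment calculations in addition to a limit theorem.

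The comparison has two limits. For part (c), we match the classical one-line argument and do not shorten it. Also, a reader who fixes the lower counts and takes the classical limit theorem as given can deduce that special case of (b) from (a) at once. Our saving is in the self-contained proof of the whole theorem, where varying counts, unbounded measurements and levels of zero variance need no separate treatment.

## 7. CONCLUSION

In the model of Kalibera and Jones, every increment has conditional mean zero and constant conditional variance. These are precisely the properties that Lindeberg's replacement uses. The experiment therefore has the same first two moments as one with independent normal effects, and its grand mean has the same limit. One lemma establishes both facts for any number of levels, and completing a square then gives the optimal design.
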